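# Unbiased Monte Carlo for intractable target distributions with geometric running time tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target density can only be estimated, pseudo-marginal chains are often only polynomially ergodic, and the unbiased estimators obtained by coupling them have heavy-tailed running times. We show how to remove these tails. We assume that the density estimates are unbiased, of any sign, with relative second moment uniformly bounded by a known constant $M$. We also assume a suitably scaled regeneration scheme under which the Metropolis–Hastings chain with exact densities has tours with geometric tails, at a rate with a known lower bound. We construct an exactly unbiased estimator whose running time has geometric tails, at that rate divided by $O(M)$. For test functions with four moments, its inefficiency is $O(M)$ times the sum of the exact chain's asymptotic variance and a moment term. The dependence on $M$ is optimal, and a known bound on $M$ is necessary. For non-negative estimates with eight uniformly bounded relative moments, the inefficiency can be made to exceed that of the serial pseudo-marginal algorithm by an arbitrarily small amount. Without regeneration, a known spectral gap and a square-integrable initial density ratio give bias $\varepsilon$ for bounded test functions at a cost polylogarithmic in $1/\varepsilon$. Sampling to that accuracy takes order $M/\varepsilon$ evaluations in the worst case.

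## 1 Introduction

### 1.1 Context

In many statistical models the likelihood cannot be evaluated but can be estimated without bias. The pseudo-marginal method inserts such estimates into a Metropolis–Hastings (MH) algorithm and still targets the posterior $\pi$ (Beaumont, 2003; Andrieu and Roberts, 2009). However, the chain stalls after each large overestimate. Unbounded noise generally rules out geometric ergodicity, however well the *marginal* algorithm, which uses exact likelihoods, would mix (Andrieu and Vihola, 2015; Andrieu et al., 2022).

Middleton et al. (2020) showed that the burn-in bias of these chains can still be removed, using the couplings of Glynn and Rhee (2014) and Jacob et al. (2020). They proved polynomial bounds on the tail of the meeting time. They also proved an efficiency bound, which they verified for noise with more than six moments and one negative moment. Douc et al. (2022) developed the theory under polynomial tails. For independent proposals and weights with $p\ge2$ moments, Deligiannidis et al. (2024) obtained the tail bound $O(n^{-p})$.

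A better coupling cannot make these tails geometric. Suppose that the relative noise $W$ has the same law at every parameter value, and that the initial estimate is a fresh draw. The stored noise exceeds $2n+2$ with probability at most $(n+1)\mathbb P(W>2n+2)$ at step $n$, and with at least twice that probability at stationarity. By the coupling inequality, the meeting time $\tau_c$ of any lag-one coupling of a convergent chain satisfies
$$\sum_{j>n}\mathbb P(\tau_c>j)\ge (n+1)\,\mathbb P(W>2n+2).$$
This matters for parallel computing, which is the main reason for removing the bias. With one estimator on each of $R$ processors, the user waits for the slowest. Polynomial tails make the wait grow as a power of $R$, and geometric tails make it logarithmic (Wang et al., 2024).

We show that heavy-tailed noise does not force heavy-tailed running times.

- **Theorem 1** gives an unbiased estimator with geometric running time tails, from a known uniform bound $M$ on the second moment of the noise and a known lower bound on the regeneration rate of the marginal algorithm. With a suitably scaled regeneration scheme, the noise costs a factor $O(M)$ in the bounds on both tail scale and inefficiency. The estimates may be zero or negative, and no negative moment is needed.
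- **Theorem 2** shows that, for non-negative noise with eight uniformly bounded moments, geometric tails cost arbitrarily little efficiency relative to the serial pseudo-marginal algorithm. The variance bounds of Theorems 1 and 2 are for test functions with four moments.
- **Theorem 3** shows that the factor $M$ is optimal, and that a bound on $M$ must be known.
- **Theorem 4** replaces regeneration by a spectral gap, for bounded test functions, and leaves a bias $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$.

Our main device is a move that discards an extreme estimate and compensates with an importance weight. Refreshing the estimate without compensation is Monte Carlo within Metropolis, which is biased (Medina-Aguayo et al., 2016). Refreshing it with an accept/reject step (Maire et al., 2014) is exact, but large estimates remain hard to leave.

We borrow several ingredients: invariance of a weighted chain (Wong and Liang, 1997), importance correction of an approximate pseudo-marginal chain (Lyne et al., 2015; Vihola et al., 2020), regeneration at an artificial atom (Brockwell and Kadane, 2005), and the median of means (Nemirovski and Yudin, 1983). It is known that two moments of the noise can give a finite asymptotic variance (Deligiannidis and Lee, 2018; Sherlock, 2024). Our comparison of Dirichlet forms starts from a product bound of the kind used by Doucet et al. (2015) and Andrieu et al. (2022).

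### 1.2 Noisy evaluations and the marginal algorithm

Let $\pi=\gamma/Z$ be a positive probability density on a $\sigma$-finite measure space $\Theta$, with $Z$ unknown. A *call* at $\theta$ returns a fresh, independent copy of a real random variable $\hat\gamma(\theta)$.

**Assumption 1.** For a known $M\ge1$ and all $\theta$, $\mathbb E[\hat\gamma(\theta)]=\gamma(\theta)$ and $\mathbb E[\hat\gamma(\theta)^2]\le M\gamma(\theta)^2$.

The running time $T$ of an estimator $H$ is its number of calls, and its inefficiency is $\mathrm{IF}[H]=\mathbb E[T]\,\mathbb V[H]$. We measure tails by
$$\|T\|_\psi=\inf\{a>0:\mathbb E[e^{T/a}]\le2\}.$$
Thus $\mathbb P(T>x)\le2e^{-x/\|T\|_\psi}$. By Jensen's inequality, the maximum of $R$ copies of $T$ has mean at most $\|T\|_\psi\log(2R)$.

The marginal algorithm with proposal density $q$ has Dirichlet form
$$\mathcal E(f)=\frac12\iint\min\{\pi(\theta)q(\theta'|\theta),\pi(\theta')q(\theta|\theta')\}\,\{f(\theta)-f(\theta')\}^2\,d\theta\,d\theta'$$
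and spectral gap $\mathrm{Gap}=\inf_f\mathcal E(f)/\mathbb V_\pi[f]$. Write $h_0=h-\pi(h)$, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The asymptotic variance $\sigma^2(h)$ of this algorithm satisfies the usual formula for reversible chains,
$$\sigma^2(h)+\|h_0\|_2^2=2\sup_f\{2\pi(h_0f)-\mathcal E(f)\}.\tag{1}$$

For regeneration, choose a constant $\kappa>0$ and a density $\pi_0$ that can be sampled and evaluated. Set
$$s=\min(1,\kappa\pi_0/\gamma),\qquad \lambda=\inf_f\frac{\mathcal E(f)+\pi(sf^2)}{\pi(f^2)}.$$
Consider the chain that, with equal probabilities, either makes a marginal MH step or ends its tour with probability $s(\theta)$. Its sub-Markov kernel has norm $1-\lambda/2$. So $\lambda$ is the rate at which tours end when the density is tractable.

**Assumption 2.** We have $\lambda>0$, and a positive lower bound on $\lambda$ is known.

This assumption does not involve the noise. Since $\pi(s)\pi(f)^2\le2\pi(sf^2)+2\mathbb V_\pi[f]$, we have
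$$\lambda\ge\tfrac13\,\pi(s)\min(1,\mathrm{Gap}).$$
Hence $\lambda>0$ for every $\pi_0$ and $\kappa$ when the marginal algorithm has a spectral gap. This includes the geometrically ergodic random walk algorithms in Assumption 6 of Middleton et al. (2020).

### 1.3 Unbiased estimators from weighted batches

A *batch* is a random signed measure $A$ on $\Theta$ with finitely many atoms. We will construct batches with $\mathbb E[A(h)]=\ell\,\pi(h)$, where $\ell=\mathbb E[A(1)]$ is unknown. Algorithm 1 removes $\ell$ by a randomly truncated geometric series, a standard device (Lyne et al., 2015; Moka et al., 2019). It uses numbers $L>0$ and $\beta\in(0,1/2]$ such that
$$\ell\ge2\beta L,\qquad \beta\,\mathbb E[A(1)^2]\le\ell L.\tag{2}$$

**Algorithm 1. The estimator $H_n$.** Let $n'=\lceil n^{2/3}\rceil$. All batches are independent copies of $A$.

1. Draw averages $\tilde A$ of $n'$ batches until $\tilde A(1)\ge\beta L$. Set $\tilde h=\tilde A(h)/\tilde A(1)$.
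2. Let $\bar U$ be the average of $n'$ independent copies of
$$U=\frac\beta L\sum_{j=0}^{\Gamma}(1-\beta^2)^{-j}\prod_{i=1}^j\Big(1-\frac{\beta A_i(1)}L\Big),$$
where $\Gamma$ is independent of the batches and $\mathbb P(\Gamma\ge j)=(1-\beta^2)^j$.
3. Let $\bar A$ be the average of $n$ further batches. Return $H_n=\tilde h+\bar U\{\bar A(h)-\tilde h\bar A(1)\}$.

**Proposition 1.** *Suppose that (2) holds and that $A(h)$ is integrable. Let $h^*=\mathbb E[A(h)]/\ell$. Then*
$$\mathbb E[H_n]=h^*,\qquad \mathbb V[H_n]\le(1+Cn^{-1/6})\,\frac{\mathbb E[A(h-h^*)^2]}{n\ell^2}.$$
*The number of batches used has mean at most $n+Cn^{2/3}$ and $\psi$-norm at most $Cn$. The constant $C$ depends only on $\beta$.*

All proofs are in the Appendix.

## 2 Unbiased reweighted pseudo-marginal MCMC

### 2.1 Robust estimates and scores

Let $Y(\theta)$ be the average of $\lceil32M\rceil$ calls at $\theta$. Let $V(\theta)$ be the absolute value of the median of nine independent copies of $Y(\theta)$. The estimate $V$ is biased, but its relative error has eight bounded moments.

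It can still be arbitrarily close to zero, so dividing by it is unsafe. The following sequential test protects each such division.

**The test $\mathsf{Test}_\theta(x,y)$, for $x,y\ge0$.** Fail if $x=0$. Otherwise go through the levels $u=4x,8x,16x,\dots$ that are smaller than $y$. At each level draw a fresh $V(\theta)$, and stop with failure if $V(\theta)>u$. Pass if no failure occurs.

The test is likely to pass if $x\ge\gamma(\theta)/2$. It is very unlikely to pass if $x$ is much smaller than both $y$ and $\gamma(\theta)$. We first use it to construct a weight that corrects the bias of $V$.

**Algorithm 2. The score $\xi$, given $\theta$ and a stored estimate $b>0$.**

1. Draw $Y=Y(\theta)$. If $\mathsf{Test}_\theta(b,|Y|)$ fails, return $\xi=0$.
2. For $j=1,2,\dots$, draw a fresh copy $V_j$ of $V(\theta)$ and run $\mathsf{Test}_\theta(V_j,|Y|)$. Let $J$ be the index of the first pass.
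3. Return $\xi=JY/b$.

### 2.2 Reweighted pseudo-marginal Metropolis–Hastings

The chain is driven by a non-negative estimate $B(\theta)$. There are two versions.

- In the *robust version*, $B=V$ and $\xi$ is given by Algorithm 2.
- In the *plain version*, which requires $\hat\gamma\ge0$, $B=\hat\gamma$ and $\xi=1$.

The parameters are $\delta\in(0,1/4]$ and a threshold $K\ge1$.

**Algorithm 3. One tour.**

1. Draw $\theta\sim\pi_0$ and $b\sim B(\theta)$. With probability $\min\{1,b/(\kappa\pi_0(\theta))\}$, set $\omega=1$ and continue. Otherwise return an empty tour.
2. Draw a score $\xi$ given $(\theta,b)$, and record the point $\theta$ with weight $\omega\xi$.
3. Make one of the following moves.
   - (a) With probability $1-2\delta$, draw $\theta'\sim q(\cdot|\theta)$ and $b'\sim B(\theta')$. Move to $(\theta',b')$ with probability $\min\{1,b'q(\theta|\theta')/(b\,q(\theta'|\theta))\}$.
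   - (b) With probability $\delta$, attempt to stop: end the tour with probability $\min\{1,\kappa\pi_0(\theta)/b\}$.
   - (c) With probability $\delta$, draw $b'\sim B(\theta)$. If $b\vee b'>K(b\wedge b')$, run $\mathsf{Test}_\theta(b\wedge b',b\vee b')$. If the test is run and passes, make a *forced move*: set $\omega\leftarrow\omega b'/b$ and then $b\leftarrow b'$. In all other cases, set $b\leftarrow b'$ with probability $\min(1,b'/b)$.
4. Unless the tour has ended, go to step 2.

Set $L=\lceil K/\delta\rceil$. To form a batch $A$, run complete independent tours until at least $L$ points have been recorded, and add up their weighted point masses.

The pseudo-marginal target has density proportional to $b$ with respect to the law of $B(\theta)$. The rule for forcing a move is symmetric in $(b,b')$, so the factor $b'/b$ preserves this target exactly. Forced moves release the chain quickly from estimates much larger than $K\gamma(\theta)$. They are also rare enough that the weights remain under control for a whole tour.

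### 2.3 Theoretical guarantees

**Theorem 1.** *There are universal constants $K_0,\beta,C$ with the following property. Suppose that Assumptions 1 and 2 hold. Use the robust version with $\delta=1/4$ and any $K\ge\max(K_0,1/\lambda)$, and let $H=H_1$. Then $\mathbb E[H]=\pi(h)$ for every $h\in L^1(\pi)$, and*
$$\|T\|_\psi\le CMK(1+\kappa/Z).$$
*If $h\in L^4(\pi)$, then*
$$\mathbb V[H]\le\frac CK\Big\{\sigma^2(h)+\|h_0\|_2^2+K^{-1/2}\|h_0\|_4^2\Big\}.$$

Suppose that $\kappa\le Z$ and that $K$ is of order $1/\lambda$. Then $R$ processors all finish in expected time $O(M\lambda^{-1}\log 2R)$, and
$$\mathrm{IF}[H]\le CM\big\{\sigma^2(h)+\|h_0\|_2^2+\lambda^{1/2}\|h_0\|_4^2\big\}.$$
Apart from $M$, these bounds involve only the marginal algorithm and $h$. Both hold for the same estimator, and the inefficiency bound has no logarithmic factor and no factor $1/\lambda$.

### 2.4 Efficiency relative to the serial pseudo-marginal algorithm

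Let $\sigma^2_{\mathrm{PM}}(h)$ be the asymptotic variance of the ordinary pseudo-marginal chain with estimator $\hat\gamma$ and proposal $q$. That chain makes one call per step, so $\sigma^2_{\mathrm{PM}}(h)$ is its inefficiency.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\hat\gamma\ge0$, and that $\sup_\theta\mathbb E[(\hat\gamma(\theta)/\gamma(\theta))^8]<\infty$. Let $h\in L^4(\pi)$ and $\varepsilon>0$. Then there are $\delta,K,\beta,n$ for which the plain version satisfies*
$$\mathbb E[H_n]=\pi(h),\qquad\|T\|_\psi<\infty,\qquad\mathrm{IF}[H_n]\le\sigma^2_{\mathrm{PM}}(h)+\varepsilon.$$

This covers log-normal noise of any fixed variance. Middleton et al. (2020, Section 3.1) use that example to illustrate the loss of geometric tails.

## 3 Lower bounds

Let $\Theta=\{0,1\}$ and $h=\mathbb 1_{\{0\}}$. Suppose that $\gamma(0)=1$ is known, and that calls at $1$ return copies of a variable $X\ge0$. Then $\pi(h)=1/(1+\mathbb E[X])$. Let $\mathcal G_M$ be the set of laws with $\mathbb E[X]\in[1,3]$ and $\mathbb E[X^2]\le M\,\mathbb E[X]^2$.

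With $q$ and $\pi_0$ uniform and $\kappa=2$, we have $\kappa\le Z$ and $\lambda\ge1/3$. Theorem 1 then gives $\|T\|_\psi=O(M)$ and $\mathbb V[H]=O(1)$ on $\mathcal G_M$. The next result applies to every randomized algorithm that stops almost surely under each law considered.

**Theorem 3.** *Let $M\ge2$.*

*(a) If $H$ is unbiased with finite variance throughout $\mathcal G_M$, then $\mathbb E[e^{8T/M}]=\infty$ for some law in $\mathcal G_M$. Moreover $\sup_{\mathcal G_M}\mathbb E[T]\cdot\sup_{\mathcal G_M}\mathbb V[H]\ge M/256$ whenever both suprema are finite.*

*(b) If $H$ is unbiased with finite variance throughout $\bigcup_M\mathcal G_M$, then $\|T\|_\psi=\infty$ for some law in $\mathcal G_3$.*

*(c) If $H$ takes values in $[0,1]$ and has absolute bias at most $\varepsilon\le1/18$ throughout $\mathcal G_M$, then $\mathbb E[T]\ge(M-1)/(324\varepsilon)$ for some law in $\mathcal G_M$.*

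Parts (a) and (b) adapt the analyticity argument of Nacu and Peres (2005) for Bernoulli factories. Part (c) is a standard two-point argument, similar to the one that Chen et al. (2026) give for stochastic gradients. It applies to any sampler with total variation error $\varepsilon$. It also shows that, in general, the estimator of Theorem 1 must be allowed to leave the range of $h$.

## 4 Methodological extension: burn-in without regeneration

In high dimension the overlap $\pi(s)$ can be very small. We can avoid regeneration if we accept a small bias.

Use the robust version with $\delta=1/4$, and let move (b) do nothing. Choose integers $K$ and $t$, and set $L=tK$. Start from $\theta\sim\pi_0$ and $\omega=1$, with $b$ equal to the maximum of $t$ draws of $V(\theta)$. Discard the first $L$ recorded points, and let the next $L$ form the batch. If the initial $b$ is zero, return the zero batch.

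**Theorem 4.** *There are universal constants $K_0,C_0,\beta,c,C$ with the following property. Suppose that Assumption 1 holds, that $\mathrm{Gap}>0$, and that $\chi=\|\pi_0/\pi\|_2<\infty$. Let $K\ge\max(K_0,1/\mathrm{Gap})$ and $C_0\log(2\chi)\le t\le K^2$. For $|h|\le1$, the estimator $H=H_1$ built from these batches satisfies*
$$|\mathbb E[H]-\pi(h)|\le C\chi e^{-ct},\qquad\mathbb V[H]\le C/t,\qquad\|T\|_\psi\le CMKt.$$

The condition $t\le K^2$ can always be met by increasing $K$. Bias $\varepsilon$ therefore costs $O(Mt\max\{1/\mathrm{Gap},\sqrt t\})$ calls, with $t$ of order $\log(2\chi/\varepsilon)$. When $t\le\mathrm{Gap}^{-2}$, this is $M$ times the usual spectral bound on the burn-in of the lazy marginal algorithm.

## 5 Conclusion

Under a known uniform bound on the relative variance of the noise, and a known regeneration rate for the marginal algorithm, unbiased estimation is possible with geometric running time tails. The polynomial tails of coupled pseudo-marginal chains can thus be avoided by weighting the chain.

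The results have limits. They need a noise bound that is uniform in $\theta$, which can fail in state space models. Exact unbiasedness relies on regeneration, and Theorem 4 avoids regeneration only by leaving some bias. The universal constants have not been optimized, and we report no numerical experiments.

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.
- Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.
- Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25.
- Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* 164.
- Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.* 14.
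- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
- Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28.
- Douc, R., Jacob, P. E., Lee, A. and Vats, D. (2022). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.
- Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* 102.
- Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.
- Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.
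- Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30.
- Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. *Ann. Statist.* 42.
- Medina-Aguayo, F. J., Lee, A. and Roberts, G. O. (2016). Stability of noisy Metropolis–Hastings. *Stat. Comput.* 26.
- Middleton, L., Deligiannidis, G., Doucet, A. and Jacob, P. E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. *Electron. J. Stat.* 14. arXiv:1807.08691.
- Moka, S., Kroese, D. P. and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
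- Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.
- Vihola, M., Helske, J. and Franks, J. (2020). Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. *Scand. J. Stat.* 47.
- Wang, G., Blanchet, J. and Glynn, P. W. (2024). When are unbiased Monte Carlo estimators more preferable than biased ones? arXiv:2404.01431.
- Wong, W. H. and Liang, F. (1997). Dynamic weighting in Monte Carlo and optimization. *Proc. Natl. Acad. Sci. USA* 94.

## A Appendix

The letters $c,C$ denote positive constants that may change between occurrences. In Section A.1 they depend only on $\beta$. Elsewhere they are universal for the robust version. For the plain version they depend only on the moment bounds for the noise. They never depend on $\delta$, $K$ or $\kappa$.

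**Lemma 1.** *Let $c_j\ge0$ be adapted to a filtration $(\mathcal F_j)$, with $\mathbb E[e^{c_j/a}\mid\mathcal F_{j-1}]\le2$. Let $N$ be any non-negative integer variable with $\|N\|_\psi\le b$, where $b\ge1$. Then $\|\sum_{j\le N}c_j\|_\psi\le Cab$.*

*Proof.* For each integer $n\ge1$, the sum exceeds $2an$ with probability at most $\mathbb P(N>n)+2^ne^{-2n}\le3e^{-n/b}$. ∎

### A.1 Proof of Proposition 1

Condition (2) gives $2\beta L\le\ell\le L/\beta$ and
$$\mathbb E[(1-\beta A(1)/L)^2]\le1-\beta\ell/L\le1-2\beta^2.$$
The $j$th term of the series for $LU/\beta$, including the indicator of $\{\Gamma\ge j\}$, therefore has second moment at most $\{(1-2\beta^2)/(1-\beta^2)\}^j$. So the series converges in $L^2$, and
$$\mathbb E[U^2]\le C/\ell^2,\qquad\mathbb E[U]=\frac\beta L\sum_{j\ge0}(1-\beta\ell/L)^j=\frac1\ell.$$

Let $p$ be the success probability of one attempt in step 1. By Cauchy–Schwarz, $\ell\le\beta L+(p\,\mathbb E[A(1)^2])^{1/2}$, so $p\ge\beta^2/2$. The claims about the number of batches follow.

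Put $e=\tilde h-h^*=\tilde A(h-h^*)/\tilde A(1)$, which is integrable. Then
$$H_n-h^*=\bar U\bar A(h-h^*)+e\{1-\bar U\bar A(1)\}.$$
Since $e$, $\bar U$ and $\bar A$ are independent, both terms have mean zero.

Let $a=\mathbb E[A(h-h^*)^2]/\ell^2$. The first term has second moment at most $(1+C/n')a/n$. For the second term, $\mathbb E[e^2]\le Ca/n'$ and $\mathbb E[\{1-\bar U\bar A(1)\}^2]\le C/n'$. Minkowski's inequality and $\sqrt n/n'\le n^{-1/6}$ give the variance bound. ∎

### A.2 The test and the score

Fix $\theta$, and measure all estimates in units of $\gamma(\theta)$. Then $\mathbb E[Y]=1$ and $\mathbb V[Y]\le1/32$. If $|V-1|\ge x$, at least five of the nine averages deviate from $1$ by at least $x$. Hence
$$\mathbb P(|V-1|\ge x)\le126\,(32x^2)^{-5}\le2^{-8}(2x)^{-10}.\tag{3}$$
Let $\varphi_\theta(x,y)$ be the probability that the test passes, in these units.

**Lemma 2.** *(i) If $x\ge1/2$, then $\varphi_\theta(x,y)\ge1/2$.*

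*(ii) If $x,y>0$ and $0\le j\le8$, then $(y/x)^j\varphi_\theta(x,y)\le8^j(y\vee1)^j$.*

*(iii) The test uses at most $\zeta+\mathbb 1\{\text{pass}\}\log_2^+y$ draws of $V$, where $\|\zeta\|_\psi\le C$ uniformly in $x,y,\theta$.*

*Proof.* By (3), a level $u<1/2$ is passed with probability at most $2^{-8}$. A level $u\ge2$ is failed with probability at most $2^{-8}u^{-10}$. Summing the second bound over the levels gives (i).

At least $\log_2\{(y\wedge1)/x\}-3$ levels lie below $y\wedge\frac12$. Thus $\varphi_\theta(x,y)\le\min\{1,8x/(y\wedge1)\}^8$, which gives (ii).

For (iii), the number of draws at levels below $1/2$ is dominated by a geometric variable. At most three levels lie in $[1/2,2]$, and at most $\log_2^+y$ lie above $2$. Failure at the $i$th level above $2$ has probability at most $2^{-10i}$. Let $\zeta$ count the draws at levels up to $2$, together with all the other draws if the test fails. ∎

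Let $g_\theta$ be the law of $w=B(\theta)/\gamma(\theta)$. In both versions there is a constant $a\ge1$ such that
$$\int w^8g_\theta(dw)\le C,\qquad g_\theta([1/2,a])\ge c.\tag{4}$$
For the robust version this follows from (3). For the plain version it follows from the Paley–Zygmund and Markov inequalities.

Put $m=\mathbb E[\xi\mid\theta,w]$ and $m_2=\mathbb E[\xi^2\mid\theta,w]$. In both versions,
$$m_2\le C,\qquad\int_{w>0}w\,m(\theta,w)\,g_\theta(dw)=1.\tag{5}$$
This is immediate for the plain version. For the robust version, let $p(y)=\int\varphi_\theta(w,y)g_\theta(dw)$. By (3) and Lemma 2(i), $p(y)\ge1/3$. Given $Y$, the index $J$ is geometric with parameter $p(|Y|)$. Therefore
$$w\,m(\theta,w)=\mathbb E\Big[\frac{Y\varphi_\theta(w,|Y|)}{p(|Y|)}\Big],\qquad m_2(\theta,w)\le18\,\mathbb E\Big[\frac{Y^2}{w^2}\varphi_\theta(w,|Y|)\Big].$$
The first expression integrates to $\mathbb E[Y]=1$, since $\varphi_\theta(0,\cdot)=0$. The second is bounded by Lemma 2(ii).

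At most two tests pass in Algorithm 2, and $\|\log_2^+|Y|\|_\psi\le C$. By Lemmas 1 and 2(iii), the cost of a score has $\psi$-norm at most $CM$, uniformly in $(\theta,w)$.

### A.3 Operator bounds

On $\Theta\times(0,\infty)$, define
$$\mu(d\theta,dw)=\pi(\theta)\,d\theta\;w\,g_\theta(dw).$$
By (4), $c\le\mu(1)\le C$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|$ also for the operator norm. Functions are set to zero at $w=0$.

The stopping probability in move (b) is $k(\theta,w)=\min\{1,\kappa\pi_0(\theta)/(\gamma(\theta)w)\}$. The probability of forcing in move (c) is
$$\Phi_\theta(w,w')=\mathbb 1\{w\vee w'>K(w\wedge w')\}\,\varphi_\theta(w\wedge w',w\vee w').$$
This function is symmetric, and vanishes if either argument is zero. By Lemma 2(ii), for $0\le j\le8$,
$$\Big(\frac{w\vee w'}{w\wedge w'}\Big)^j\Phi_\theta(w,w')\le CK^{j-8}(w\vee w'\vee1)^8.\tag{6}$$

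For $r=0,1,2$, let $Q_r$ be the kernel of step 3, killed when the tour ends and weighted by the $r$th power of the factor applied to $\omega$. Then
$$Q_r=S+\delta\Delta_r,\qquad\Delta_rf(\theta,w)=\int\Phi_\theta(w,w')\Big(\frac{w'}w\Big)^rf(\theta,w')\,g_\theta(dw'),$$
where $S$ is the sub-Markov kernel that is also killed at forced moves.

The kernel $S$ is $\mu$-symmetric. Let $\mathcal E_B$ be the Dirichlet form of move (a) with respect to $\mu$. Then
$$\mathcal S(f):=\langle f,(I-S)f\rangle=(1-2\delta)\mathcal E_B(f)+\delta\mu(kf^2)+\delta\mathcal R(f),\tag{7}$$
where, with $f=f(\theta,w)$ and $f'=f(\theta,w')$,
$$\mathcal R(f)=\int\pi(d\theta)\iint\Big\{w\Phi_\theta f^2+\tfrac12(1-\Phi_\theta)(w\wedge w')(f-f')^2\Big\}g_\theta(dw)g_\theta(dw').$$
The symmetry of $\Phi_\theta$ shows that $\mu(\Delta_1f)$ equals the $\mu$-integral of $f\int\Phi_\theta(w,w')g_\theta(dw')$. So forced moves restore exactly the mass that they remove, and
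$$Q_1^*1=1-\delta k.\tag{8}$$

Let $\bar f(\theta)$ and $v_f(\theta)$ be the mean and variance of $f(\theta,\cdot)$ under the probability measure proportional to $(w\wedge1)g_\theta(dw)$. By (4), the normalizing constant lies in $[c,1]$.

**Lemma 3.** *For $f\in L^2(\mu)$,*
$$\mathcal E_B(f)\ge c\,\mathcal E(\bar f),\qquad\mu(kf^2)\ge c\,\pi(s\bar f^2),\qquad\mathcal R(f)\ge c\,\pi(v_f),\tag{9}$$
$$\|f\|^2\le CK\,\mathcal R(f)+C\pi(\bar f^2),\tag{10}$$
$$\int w\,|f(\theta,w)-\bar f(\theta)|\,g_\theta(dw)\le Cv_f(\theta)^{1/2}.\tag{11}$$

*Proof.* For $x,x'\ge0$ we have $\min(xw,x'w')\ge\min(x,x')(w\wedge1)(w'\wedge1)$. Apply this with $x=\pi(\theta)q(\theta'|\theta)$ and $x'=\pi(\theta')q(\theta|\theta')$. Jensen's inequality then gives the first bound in (9). The second follows in the same way from $wk\ge(w\wedge1)s$.

For the third, symmetrize the first term of $\mathcal R$ and use $wf^2+w'f'^2\ge\frac12(w\wedge w')(f-f')^2$. This gives
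$$\mathcal R(f)\ge\frac14\int\pi(d\theta)\iint(w\wedge w')(f-f')^2g_\theta(dw)g_\theta(dw')\ge c\,\pi(v_f).$$

If $w>aK$ and $w'\in[1/2,a]$, then $\Phi_\theta(w,w')\ge1/2$ by Lemma 2(i). With (4), the first term of $\mathcal R$ gives $\mu(f^2\mathbb 1\{w>aK\})\le C\mathcal R(f)$. If $w\le aK$, then $w\le aK(w\wedge1)$. Hence
$$\mu(f^2\mathbb 1\{w\le aK\})\le2aK\,\pi(v_f)+C\pi(\bar f^2),$$
and (10) follows. Finally, (11) follows from Cauchy–Schwarz and $w^2/(w\wedge1)\le w+w^2$. ∎

**Lemma 4.** *We have $\|\Delta_r\|\le CK^{-5/2}$ for $r=0,1,2$. There is a constant $K_0$ such that, if $K\ge\max(K_0,1/\lambda)$, then $S,Q_0,Q_1,Q_2$ have norm at most $1-c/L$ on $L^2(\mu)$, and $Q_1$ has norm at most $1-c/L$ on $L^4(\mu)$.*

*Proof.* The operator $\Delta_r$ acts separately for each $\theta$. On $L^2(w\,g_\theta(dw))$, its squared Hilbert–Schmidt norm is
$$\iint\Phi_\theta(w,w')^2\,(w'/w)^{2r-1}g_\theta(dw)g_\theta(dw')\le CK^{-5},$$
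by (4) and (6) with $j=3$. This proves the first claim.

Since $K\ge1/\lambda$, we have $\pi(\bar f^2)\le K\{\mathcal E(\bar f)+\pi(s\bar f^2)\}$. Together with (7), (9) and (10), this gives $\mathcal S(f)\ge c\delta\|f\|^2/K$. As $S$ is symmetric and $|\langle f,Sf\rangle|\le\langle|f|,S|f|\rangle$, we obtain $\|S\|\le1-c\delta/K$. For large $K_0$, the perturbation $\delta\Delta_r$ uses at most half of this margin.

By Cauchy–Schwarz, $(Sf)^2\le S(f^2)$ and $(\Delta_1f)^2\le(\Delta_11)\,\Delta_1(f^2)$. Moreover $\Delta_11\le C$: the integrand is at most $1$ when $w'\le w$, and at most $8(w'\vee1)$ otherwise, by Lemma 2(ii). The norm of $Q_1$ on $L^4(\mu)$ is thus at most $(1-c\delta/K)^{1/2}+C\delta K^{-5/4}$. This is at most $1-c/L$ for large $K_0$. ∎

### A.4 Tours and batches

Assume that $K\ge\max(K_0,1/\lambda)$. Put
$$z=\frac Z{\delta\kappa},\qquad G_r=\sum_{j\ge0}Q_r^j,\qquad\rho_r=G_r^*(\delta k).$$
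Equation (8) gives $\rho_1=1$ and $\rho_r-1=\delta G_r^*(\Delta_r-\Delta_1)^*1$. By Lemma 4,
$$\|\rho_r-1\|\le CK^{-3/2}.\tag{12}$$

Let $\tau$ be the number of points recorded in a tour. Let $X_j=(\theta_j,w_j)$, $\omega_j$ and $\xi_j$ be its states, weights and scores. Step 1 of Algorithm 3 produces the sub-probability measure $z\,\delta k\,\mu$. Hence, for $f\ge0$,
$$\mathbb E\Big[\sum_{j<\tau}\omega_j^rf(X_j)\Big]=z\,\mu(\rho_rf).\tag{13}$$

**Moments of a tour.** Let $\mathcal A(h)=\sum_{j<\tau}\omega_j\xi_jh(\theta_j)$ and $F=hm$. For $h\in L^1(\pi)$, (5) and (13) show that the sum is absolutely integrable and that
$$\mathbb E[\mathcal A(h)]=z\,\mu(F)=z\,\pi(h).$$

Now let $h\in L^4(\pi)$. The scores are conditionally independent given the path, so expanding the square gives
$$\mathbb E[\mathcal A(h)^2]=z\,\big\langle\rho_2,\;h^2m_2+2F(G_1F-F)\big\rangle.$$
The $L^4$ bound of Lemma 4 shows that the second argument has norm at most $CL\|h\|_4^2$. The same bound with $|h|$ and $|\xi|$ justifies the expansion. In particular $\mathbb E[\mathcal A(1)^2]\le CzL$.

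By the resolvent identity, $\|G_1-(I-S)^{-1}\|\le CL^2\delta K^{-5/2}$. Combining this with (12), we obtain
$$\frac{\mathbb E[\mathcal A(h)^2]}z\le\mu(h^2m_2)-2\|F\|^2+2\langle F,(I-S)^{-1}F\rangle+\frac{C\|h\|_4^2}{\delta\sqrt K}.\tag{14}$$

**Length of a tour.** By (13) and Lemma 4,
$$\sum_{i\ge j}\mathbb P(\tau>i)=z\langle\rho_0,Q_0^j1\rangle\le Cz\,e^{-cj/L}.\tag{15}$$
Taking $j=0$ and using (12) gives $cz\le\mathbb E[\tau]\le Cz$, after increasing $K_0$ if necessary. Summing (15) over $j$ gives $\mathbb E[\tau^2]\le CzL$. In particular $z\le CL$.

**Length of a batch.** Let $N$ be the number of tours in a batch, including empty ones. The inequality $e^{-x}\le1-x+x^2/2$ gives $\mathbb E[e^{-c_1\tau/L}]\le e^{-cz/L}$ for a small constant $c_1>0$. Therefore
$$\mathbb P(N>j)=\mathbb P(\tau_1+\dots+\tau_j<L)\le Ce^{-cjz/L},$$
and $\|N\|_\psi\le CL/z$. Wald's identity gives $\mathbb E[N]\,\mathbb E[\tau]\ge L$. So $\ell:=z\,\mathbb E[N]$ lies in $[cL,CL]$.

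For the last tour and $j\ge1$, (15) gives
$$\mathbb P(\tau_N>2j)\le\mathbb E[N]\,\mathbb P(\tau>2j)\le C(L/j)\,e^{-cj/L}.$$
The batch has at most $L+\tau_N$ points, so its number of points has $\psi$-norm at most $CL$.

**Moments of a batch.** Wald's first and second identities give
$$\mathbb E[A(h)]=\ell\,\pi(h),\qquad\mathbb E[A(h_0)^2]=\ell\,\mathbb E[\mathcal A(h_0)^2]/z.\tag{16}$$
Writing $A(1)=\sum_{i\le N}\{\mathcal A_i(1)-z\}+Nz$, we also get
$$\mathbb E[A(1)^2]\le2\,\mathbb E[N]\,\mathbb E[\mathcal A(1)^2]+2z^2\,\mathbb E[N^2]\le CL^2.$$
Thus (2) holds for a sufficiently small constant $\beta$.

**Cost of a batch.** Call one execution of step 1, or of steps 2 and 3, an *iteration*. By Section A.2, the cost of an iteration is bounded by the sum of two terms. The first has $\psi$-norm at most $CM$, conditionally on the past. The second is $CM\log_2^+(w\vee w')$, and is present only when the move is forced.

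Each draw of $B$ takes part in at most two forced moves, one that installs it and one that discards it. We may therefore replace the second term by a charge of $2CM\log_2^+w'$ to the iteration in which $w'$ is drawn. This does not decrease the total. By (4), each charged cost has conditional $\psi$-norm at most $CM$.

The number of iterations has $\psi$-norm at most $CL(1+1/z)$. By Lemma 1, the cost $T_A$ of a batch satisfies
$$\|T_A\|_\psi\le CML(1+\delta\kappa/Z).\tag{17}$$

### A.5 Proof of Theorem 1

Unbiasedness follows from (16) and Proposition 1. The bound on $\|T\|_\psi$ follows from (17), Proposition 1 and Lemma 1.

For the variance, let $F=h_0m$. By (5), for $f\in L^2(\mu)$,
$$\langle F,f\rangle=\pi(h_0\bar f)+\mu\big(h_0m\,(f-\bar f)\big).$$
By (1), the square of the first term is at most $\frac12\{\sigma^2(h)+\|h_0\|_2^2\}\mathcal E(\bar f)$. By (5) and (11), the square of the second is at most $C\|h_0\|_2^2\,\pi(v_f)$. Using (7) and (9) with $\delta=1/4$, we conclude that
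$$\langle F,(I-S)^{-1}F\rangle=\sup_f\frac{\langle F,f\rangle^2}{\mathcal S(f)}\le C\{\sigma^2(h)+\|h_0\|_2^2\}.$$
Insert this into (14), applied to $h_0$. The variance bound follows from (16), Proposition 1 and $\ell\ge cK$. ∎

### A.6 Proof of Theorem 2

Unbiasedness and $\|T\|_\psi<\infty$ follow as in Section A.5, for all $\delta$, all $n$ and all $K\ge\max(K_0,1/\lambda)$. We may assume that $\sigma^2_{\mathrm{PM}}(h)<\infty$.

Here $m=m_2=1$, and $\mathcal E_B$ is the Dirichlet form of the ordinary pseudo-marginal chain, whose invariant law is $\mu$. By (7), $\mathcal S\ge(1-2\delta)\mathcal E_B$. Formula (1) for that chain, together with (14), gives
$$\frac{\mathbb E[\mathcal A(h_0)^2]}z\le\frac{\sigma^2_{\mathrm{PM}}(h)+\|h_0\|_2^2}{1-2\delta}-\|h_0\|_2^2+\frac{C\|h_0\|_4^2}{\delta\sqrt K}=:v_{\delta,K}.$$

Step 1 of Algorithm 3 makes one call. By Lemma 2(iii), step 3 from $(\theta,w)$ makes at most $1+C\delta(1+\log^+w)$ calls on average. By (12), (13) and Wald's identity,
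$$\mathbb E[T_A]\le\ell\,(1+\delta\kappa/Z+C\delta+CK^{-3/2}).$$
Proposition 1, (16) and Wald's identity for the batches now give
$$\mathrm{IF}[H_n]\le(1+Cn^{-1/6})(1+\delta\kappa/Z+C\delta+CK^{-3/2})\,v_{\delta,K}.$$
Choose $\delta$ small, and then $K$ and $n$ large. ∎

### A.7 Proof of Theorem 3

Let $g$ be a law with mean $1$, let $u\ge5$, and put $\eta_0=2/(u-1)$. For $\eta\in[0,\eta_0]$, let $g_\eta$ be the mixture that returns $u$ with probability $\eta$ and a draw from $g$ otherwise. Its mean lies in $[1,3]$, and $\pi(h)=1/\{2+\eta(u-1)\}$.

We first show that, if $H$ is unbiased with finite variance on this family, then
$$\mathbb E_{\eta_0}[e^{16T/(u-1)}]=\infty.\tag{18}$$
Label each call by its mixture component, and let $I$ count the calls from the point mass. For $0<\eta<\eta_0$, a change of measure gives
$$\frac1{2+\eta(u-1)}=\mathbb E_{\eta_0}\Big[H\Big(\frac\eta{\eta_0}\Big)^{I}\Big(\frac{1-\eta}{1-\eta_0}\Big)^{T-I}\Big].$$
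For complex $|\eta|\le\eta_0\le1/2$, the integrand has modulus at most
$$|H|\Big(\frac{1+\eta_0}{1-\eta_0}\Big)^T\le|H|e^{4\eta_0T}.$$
If (18) failed, this bound would be integrable by Cauchy–Schwarz. The right side would then be bounded and analytic on the disc $|\eta|<\eta_0$, and the identity would extend to that disc. But the left side is unbounded as $\eta\to-\eta_0$. This proves (18).

**(a)** Let $g$ be the point mass at $1$, and let $u-1=4(M-1)$. With $y=\eta(u-1)$, the relative variance of $g_\eta$ is at most $(u-1)y/(1+y)^2\le M-1$. So the family lies in $\mathcal G_M$. The first claim follows from (18), since $4/(M-1)\le8/M$.

For the second claim, let $\bar T$ and $\bar V$ be the two suprema. Let $P_\eta$ be the law of a run, and let $D=\mathbb E_\eta[H]-\mathbb E_{\eta_0}[H]$. Cauchy–Schwarz gives
$$D^2\le2(2\bar V+D^2)\int\big(\sqrt{dP_{\eta_0}}-\sqrt{dP_\eta}\big)^2.$$
The integral is at most $\mathrm{KL}(P_{\eta_0}\|P_\eta)$. By Wald's identity, this is at most $\bar T\,\mathrm{KL}(g_{\eta_0}\|g_\eta)$. Divide by $(\eta-\eta_0)^2$ and let $\eta\uparrow\eta_0$ to obtain
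$$\frac{(u-1)^2}{256}\le\frac{2\bar T\bar V}{\eta_0(1-\eta_0)}.$$
Hence $\bar T\bar V\ge(u-1)/512\ge M/256$.

**(b)** Let $g(\{2^j\})=3\cdot8^{-j}$ for $j\ge1$, and $g(\{0\})=4/7$. This law has mean $1$ and second moment $3$. Suppose that $\mathbb P_g(T>n)\le2e^{-\alpha n}$ for some $\alpha>0$.

For $u=2^j$, we have
$$\int(dg_{\eta_0}/dg)^{4/3}\,dg\le1+3u^{-3}(1+Cu^2)^{4/3}\le1+Cu^{-1/3}.$$
The event $\{T>n\}$ depends only on the first $n$ calls and the auxiliary randomness. Hölder's inequality therefore gives
$$\mathbb P_{\eta_0}(T>n)\le(1+Cu^{-1/3})^{3n/4}\,\mathbb P_g(T>n)^{1/4}\le2e^{-\alpha n/8}$$
for all sufficiently large $u$. This contradicts (18) once $16/(u-1)<\alpha/8$.

**(c)** Put $y=18\varepsilon$. Compare the law $X\equiv1$ with the law that returns $1+(M-1)/y$ with probability $y^2/(M-1)$, and $1$ otherwise. Both lie in $\mathcal G_M$. Their values of $\pi(h)$ differ by at least $y/6=3\varepsilon$, so the means of $H$ differ by at least $\varepsilon$.

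The two runs can be coupled so that they differ with probability at most $\mathbb E[T]\,y^2/(M-1)$, where the expectation is under $X\equiv1$. Since $H\in[0,1]$, this probability is at least $\varepsilon$. The bound follows. ∎

### A.8 Proof of Theorem 4

We use the notation of Section A.3 with $k\equiv0$ and $L=tK\le K^3$. Equations (6), (7), (8), (10) and (11) remain valid. So do the first and third bounds in (9), and the bound on $\|\Delta_r\|$. If the initial estimate is zero, we set all weights to zero.

**Contraction.** We have
$$\mu(1)\pi(\bar f)=\mu(f)-\mu(f-\bar f)-\mu(\bar f-\pi(\bar f)).$$
By (11) and $\mathbb V_\pi[\bar f]\le K\mathcal E(\bar f)$, it follows that $\pi(\bar f^2)\le C\{\mu(f)^2+\pi(v_f)+K\mathcal E(\bar f)\}$. Then (9) and (10) give
$$\|f\|^2\le CK\,\mathcal S(f)+C\mu(f)^2.$$
The chain holds with probability at least $1/4$, so $I+S\ge\frac12I$, and hence $I-S^2\ge\frac12(I-S)$. Absorbing the perturbations $\delta\Delta_r$ for large $K_0$, we obtain
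$$\|Qf\|^2\le(1-c/K)\|f\|^2+(C/K)\,\mu(f)^2\qquad\text{for }Q\in\{Q_1,Q_2^*\}.\tag{19}$$
By (8), $\mu Q_1=\mu$. Therefore $\|Q_1^jf\|\le e^{-cj/K}\|f\|$ whenever $\mu(f)=0$.

**Weights.** Only forced moves with $w'>w$ increase the weight. So (6) with $j=2$ gives $Q_21\le1+CK^{-6}$. Hence $\mathbb E[\omega_j^2]\le C$ for $j\le2L$, from any initial state.

By (6) with $j=0$, a move from $(\theta,w)$ is forced with probability at most $CK^{-8}(w\vee1)^8$. The stored value at step $j$ is one of at most $t+j$ draws of $V$, so $\mathbb E[(w_j\vee1)^8]\le C(t+j)$. The probability of any forced move in $2L$ steps is thus at most $CL^2K^{-8}\le CK^{-2}$. It follows that $\mathbb E[\omega_j]\ge1/2$ for $j\le2L$.

**Bias.** Split the initial law according to whether $w\ge1/2$. The part with $w<1/2$ has mass at most $2^{-8t}$. The law of a maximum of $t$ draws is dominated by $t\,g_\theta$. So the other part has a density $\nu$ with respect to $\mu$ that satisfies $\|\nu\|\le2t\chi$.

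For $f$ with $|f|\le C$ and $\mu(f)=0$, and for $L\le j<2L$, we deduce that
$$|\mathbb E[\omega_jf(X_j)]|\le C(t\chi e^{-ct}+2^{-8t})\le C\chi e^{-ct},$$
with a smaller $c$ in the last expression.

First take $f=m-1/\mu(1)$. For large $C_0$, this gives $\ell=\mathbb E[A(1)]\ge cL$. Minkowski's inequality gives $\mathbb E[A(1)^2]\le CL^2$, so (2) holds with a universal $\beta$. Next take $f=F:=h_0m$. This gives
$$|h^*-\pi(h)|=|\mathbb E[A(h_0)]|/\ell\le C\chi e^{-ct}.$$
By Proposition 1, $\mathbb E[H]=h^*$, which proves the bias bound.

**Variance.** Let $\nu_j=(Q_2^*)^j\nu\ge0$. The bound on the weights gives $\mu(\nu_j)\le C$ for $j\le2L$. Iterating (19), we get
$$\|\nu_j\|^2\le4t^2\chi^2e^{-cj/K}+C\le C\qquad\text{for }L\le j<2L.$$
Expanding the square of $A(h_0)$ as in Section A.4 gives
$$\mathbb E[A(h_0)^2]\le CL^22^{-8t}+C\sum_{j=L}^{2L-1}\|\nu_j\|\Big(1+\sum_{i\ge1}\|Q_1^iF\|\Big)\le CLK.$$
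Replacing $h_0$ by $h-h^*$ changes this bound by a constant factor and an added term $CL^2\chi^2e^{-2ct}$. For large $C_0$, that term is at most $CL^2/t=CLK$. Proposition 1 gives $\mathbb V[H]\le CK/L=C/t$.

**Cost.** A batch consists of $t$ initial draws and at most $2L$ iterations. The charging argument of Section A.4 gives $\|T_A\|_\psi\le CML$. Proposition 1 and Lemma 1 then give $\|T\|_\psi\le CMKt$. ∎
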